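# How Many States Should Decentralized Markov Chain Gradient Descent Skip?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Li tested decentralized Markov chain gradient descent (DMGD) on an autoregressive chain with a subdiagonal $n\times n$ matrix. This chain needs exactly $n$ transitions to mix. We ask how many transitions a node should let pass between two gradient evaluations, and we answer for every such matrix with subdiagonal entries in $(0,1]$. Let $d$ and $M$ be the $\ell^1$ norm and the weak $\ell^1$ norm of the spectrum of the stationary covariance. Consider regularized logistic regression with an arbitrary labeling rule on $m$ nodes, each using $K$ labels from $S$ transitions. After a transient, the minimax excess risk has order $d/(mK)+(n+M\ln n)/(mS)$, and DMGD attains it. Hence both resources are used optimally exactly when the stride has order $(n+M\ln n)/d$. Without damping, this is the logarithm of the mixing time. Its smallest order over all dampings is $\ln n/\ln\ln n$. The convergence analysis also covers nonconvex losses.

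## I. Introduction

Learning along one trajectory of a Markov chain avoids the cost of producing independent samples. Sun and Li [1] brought this idea to networks with DMGD. We study the kind of problem on which they tested it, in which $m$ nodes jointly solve

$$\min_{x\in\mathbb R^n}\ f(x):=\frac1m\sum_{i=1}^m\mathbb E\,\ell\big(\langle x,\xi(i)\rangle,y(i)\big)+\frac\mu2\|x\|^2. \tag{1}$$

The expectation is under the stationary law of the process

$$\xi_t(i)=A\xi_{t-1}(i)+(w_t(i),0,\dots,0)^\top,\qquad w_t(i)\overset{\text{i.i.d.}}{\sim}N(0,1), \tag{2}$$

where $A$ is subdiagonal and the label $y$ is a noisy function of the state. This test goes back to [2], [3]. When all subdiagonal entries equal one, the state is a sliding window of length $n$.

The experiment in [1] compares DMGD, which uses every state, with DSGD-$T$, which restarts the chain and runs it for $T$ steps before each gradient. Its authors were surprised that DMGD needed no extra gradients, and they noted that theory offered no help in adapting $T$. A node can indeed err in two ways.

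**Wasted gradients.** Neighboring states are built from almost the same innovations. General theory allows the number of gradients to grow by a factor $n$ when all states are used.

**Wasted transitions.** Waiting $n$ steps restores independence, but then every gradient costs $n$ transitions.

Our aim is to find the stride that avoids both losses and to show that no other method does better.

### A. Prior Art

Three groups of results are relevant.

**Markov chain gradient methods.** For general chains, the best noise terms are, up to logarithms, the product of the mixing time and the squared size of the gradient noise [3]–[6]. This product cannot be improved over the class of all chains [6], [7]. In our setting it equals $nd$, where $d=\mathbb E\|\xi\|^2$. Decentralized and federated versions are studied in [1], [8]–[10].

**Regression with dependent data.** For misspecified least squares, Bresler et al. [7] proved that keeping about one sample per mixing time is optimal, up to logarithms, against the worst chain. In well-specified models the mixing time disappears from the leading term [7], [11]. The closest result for misspecified models is that of Ziemann et al. [12]; see also [13]. It bounds the risk of offline least squares by a block variance, after a burn-in of the block length times the dimension, which is $n^2$ here. It does not determine how large that variance can be on a given chain.

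**Delay lines.** The chain (2) is the tapped delay line of adaptive filtering, where LMS has long been analyzed [14]–[16]. Without damping, its data matrix is Toeplitz. A random $n\times n$ Toeplitz matrix has norm of order $\sqrt{n\ln n}$ [17], in line with the Salem–Zygmund theorem [18].

### B. Our contributions

We show that the noise level of DMGD with stride $T$ is at most of order

$$V_T:=d+\frac{n+M\ln n}{T}=d\Big(1+\frac{T^*}{T}\Big),\qquad T^*:=\frac{n+M\ln n}{d}, \tag{3}$$

with $d$ and $M$ defined in (4). This holds for all labeling rules and for nonconvex losses. On the sliding window with $T=1$, it replaces the general bound $n^2$ by $n\ln n$, and the transient of the upper bound is nearly linear in $n$.

We then show that all three terms of (3), including the logarithm, are necessary for every algorithm and every $A$. To our knowledge, neither this rate nor the critical stride $T^*$ was known.

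Several tools are borrowed. Conditioning on a delayed iterate is used in [1]–[3]. The dyadic decomposition in Lemma 4 is the Rademacher–Menshov argument, and Fourier analysis of Toeplitz matrices is classical [17]. The lower bound uses Assouad's method [19], a no-free-lunch argument, and markers as in finitary coding [20].

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|Y\|_{L^q}=(\mathbb E\|Y\|^q)^{1/q}$. The letter $C$ and the relations $\lesssim,\gtrsim,\asymp$ involve absolute constants unless stated otherwise. Coordinates are numbered $0,\dots,n-1$, and $n\ge3$.

## II. Decentralized Markov Chain Gradient Descent with a Stride

### A. Preliminaries

**Mixing matrix:** $W\in\mathbb R^{m\times m}$ is symmetric, is supported on the communication graph, and satisfies $W\mathbf 1=\mathbf 1$. With $P=\mathbf 1\mathbf 1^\top/m$, we assume $p:=1-\|W-P\|>0$.

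**Markov chain:** Let $A_{l,l-1}\in(0,1]$ for $1\le l<n$, and put $\lambda_0=1$ and $\lambda_l=\prod_{j=1}^lA_{j,j-1}^2$. The stationary solution of (2) has $l$th coordinate $\sqrt{\lambda_l}\,w_{t-l}(i)$. Thus the $\lambda_l$ are the eigenvalues of its covariance, in nonincreasing order. Define

$$d:=\sum_{l<n}\lambda_l,\qquad M:=\max_{l<n}\,(l+1)\lambda_l . \tag{4}$$

Then $1\le M\le d\le n$.

Since $A^n=0$, the chain is exactly stationary after $n$ steps from any starting point. Before then its last coordinate is deterministic. Its total variation mixing time is therefore $n$. We discard the first $n$ states once and work with the stationary chain.

### B. Algorithmic Development of DMGD-$T$

Fix an integer $T\ge1$, and write $\xi^k(i)=\xi_{kT}(i)$ and $y^k(i)=y_{kT}(i)$. Starting from $\mathbf x^0(i)=0$, node $i$ performs

$$\mathbf x^{k+1}(i)=\sum_{l}W_{il}\mathbf x^k(l)-\gamma_k\big(\mathbf u^k(i)+\mu\mathbf x^k(i)\big),\qquad \mathbf u^k(i):=\ell'\big(\langle\mathbf x^k(i),\xi^k(i)\rangle,y^k(i)\big)\xi^k(i). \tag{5}$$

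We call this DMGD-$T$. It is DMGD when $T=1$, and it has the law of DSGD-$T$ when $T\ge n$. We stack the local vectors as the rows of $\mathbf x^k$ and $\mathbf u^k$, and denote their averages by $\bar x^k$ and $\bar u^k$.

Put $\tau:=\lceil n/T\rceil$, so that $\tau\le V_T$. The features with index at most $k$ are independent of those with index at least $k+\tau$.

### C. Key Challenge of Analyzing DMGD-$T$

At a fixed point, the sum of $\tau$ consecutive loss gradients is $X^\top\phi$. Here the rows of $X$ are the features, and $\phi$ has bounded entries that depend on $X$. Matrix concentration bounds $\|X\|^2$ by about $(d+\tau)\ln n$. This does not show that the logarithm vanishes for long strides, or that it multiplies only $M$. To reach (3), we use the fact that $\phi_k$ cannot see future innovations.

A second difficulty is that one sample loss has smoothness of order $d$. Bounding the movement of the iterate step by step over $\tau$ iterations would bring back the product $\tau d$.

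## III. Convergence analysis of DMGD-$T$

We make two assumptions.

**Assumption 1.** The derivative $\ell'$ of $\ell$ in its first argument is bounded by $B$ and is $L$-Lipschitz in that argument. Moreover, $0\le\mu\le L$, $f(0)$ is finite, and $f^*:=\inf f>-\infty$.

**Assumption 2.** The labels are $y_t(i)=Y_i(\xi_t(i),\zeta_t(i))$ for arbitrary measurable maps $Y_i$. The $\zeta_t(i)$ are i.i.d., and all the variables $w_t(i),\zeta_t(i)$ are mutually independent.

Because $\mathbb E\xi\xi^\top\preceq I$, the gradient of $f$ is $2L$-Lipschitz. We call $\sigma^2$ a *noise level* if, for all $i$, all $x$ and all $c_k\in[0,1]$,

$$\mathbb E\Big\|\sum_{k=0}^{\tau-1}c_k\,\ell'\big(\langle x,\xi^k(i)\rangle,y^k(i)\big)\xi^k(i)\Big\|^2\le\tau\sigma^2 . \tag{6}$$

**Theorem 1.** *At one node, let $\phi_k\in[-1,1]$ be any measurable function of $(w_s)_{s\le kT}$. Then*

$$\mathbb E\Big\|\sum_{k=0}^{\tau-1}\phi_k\xi^k\Big\|^2\lesssim\tau V_T .$$

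*Consequently, under Assumptions 1 and 2, $\sigma^2=CB^2V_T$ is a noise level.*

The lower-order terms below involve

$$\Lambda:=C_0(d+\tau)\ln n,\qquad Q:=\log_2(2\tau)+1/p,\qquad G:=\Lambda Q,$$

where $C_0\ge1$ is the absolute constant of Lemma 2. We use positive stepsizes with

$$\gamma_0\le\frac1{120LG},\qquad \gamma_{k+1}\le\gamma_k\le\Big(1+\frac1{4G}\Big)\gamma_{k+1}. \tag{7}$$

These include small constant stepsizes and, after shifting and scaling, the polynomial stepsizes of [1].

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\sigma^2$ be a noise level, and let $K$ be a positive multiple of $\tau$. Under (7), we have the ergodic bound*

$$\sum_{k<K}\gamma_k\mathbb E\|\nabla f(\bar x^k)\|^2\lesssim f(0)-f^*+\frac{L\sigma^2}{m}\sum_{k<K}\gamma_k^2+L^2B^2G^2\sum_{k<K}\gamma_k^3 . \tag{8}$$

*If $\ell$ is convex in its first argument, $\mu>0$, and $\gamma_k=12/(\mu(k+k_0))$ with $k_0=1440LG/\mu$, we have the nonergodic bound*

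$$\mathbb Ef(\bar x^K)-f^*\lesssim\frac{L\sigma^2}{\mu^2mK}+\frac{L^2B^2G^2}{\mu^3K^2}. \tag{9}$$

For $\epsilon\le B$, take a constant stepsize equal to a small multiple of $\min\{m\epsilon^2/(L\sigma^2),\ \epsilon/(LBG)\}$. By Theorem 1 and (8), the average of $\mathbb E\|\nabla f(\bar x^k)\|^2$ is at most $\epsilon^2$ after

$$K\lesssim\tau+L\big(f(0)-f^*\big)\Big(\frac{B^2V_T}{m\epsilon^4}+\frac{BG}{\epsilon^3}\Big)$$

iterations. No term contains the product $\tau d$, and the topology enters only through $G$.

The labels in [1] depend on a single linear function of the state. For such labels the logarithm is absent.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and suppose each $Y_i$ depends on the state only through $r$ linear functionals. Then $\sigma^2=B^2(d+2\tau\sqrt{r+1})$ is a noise level.*

For the sliding window with $r=T=1$, this is at most $4B^2n$. Independent samples have the noise level $B^2n$.

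## IV. Lower bound for all algorithms

In this section $\ell(s,y)=\ln(1+e^s)-ys$ is the logistic loss used in [1]. We take $y\in\{0,1\}$, $B=1$, $L=1/4$ and $0\le\mu\le1/4$.

Let $\mathbf z_t=(w_t,\dots,w_{t-n+1})$, which is a function of $\xi_t$. A *labeling rule* is a measurable map $\eta:\mathbb R^n\to[-1,1]$, shared by all nodes. Given the innovations, the labels are independent and equal $1$ with probability $(1+\eta(\mathbf z_t(i)))/2$. This is a special case of Assumption 2.

A *$(K,S)$-estimator* is a possibly randomized function of all the innovations and of $K$ labels per node, observed at fixed times in $\{0,\dots,S-1\}$. It may know $A$, and its communication and computation are unrestricted. The output $\bar x^K$ of DMGD-$T$ is a $(K,KT)$-estimator.

**Theorem 3.** *Suppose $S\ge n$, $mK\ge n$ and $mS\ge n^{3/2}$. For every $A$, every $(K,S)$-estimator $\hat x$ satisfies*

$$\sup_\eta\big(\mathbb Ef(\hat x)-f^*\big)\ \ge\ \sup_\eta\mathbb E\|\nabla f(\hat x)\|^2\ \gtrsim\ \frac d{mK}+\frac{n+M\ln n}{mS}. \tag{10}$$

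The observation times are arbitrary, so no fixed irregular schedule improves on the order attained by a constant stride.

## V. Analysis of the critical stride

**Corollary 1.** *Consider the setting of Section IV with $\mu>0$. Let $K$ be a multiple of $\tau$ with $K\ge mG^2/V_T$ and $mK\ge n^{3/2}$. Up to factors depending only on $\mu$, the minimax excess risk of $(K,KT)$-estimators is*

$$\frac d{mK}\Big(1+\frac{T^*}{T}\Big),$$

*and DMGD-$T$ attains it.*

This follows from Theorems 1–3, because the condition on $K$ makes the first term of (9) dominant. For small $\epsilon$, the numbers of gradients and transitions per node needed for excess risk $\epsilon$ therefore have orders

$$\frac d{m\epsilon}\Big(1+\frac{T^*}T\Big)\qquad\text{and}\qquad\frac d{m\epsilon}\,(T+T^*).$$

Both are within a constant of their infima over $T$ exactly when $T\asymp T^*$.

**Proposition 2.** *Every $A$ satisfies $T^*\ge\ln n/(1+\ln\ln n)$. This order is attained by $\lambda_l=\min\{1,\ n/((l+1)\ln n)\}$.*

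The table gives the orders, as $n\to\infty$, for three chains with the same mixing time $n$.

| Damping | $d$ | $M$ | $T^*$ |
|---|---|---|---|
| None (sliding window) | $n$ | $n$ | $\ln n$ |
| As in Proposition 2 | $n\ln\ln n/\ln n$ | $n/\ln n$ | $\ln n/\ln\ln n$ |
| Entries at most $0.99$ | $1$ | $1$ | $n$ |

In the first row, consecutive windows at the critical stride share all but $O(\ln n)$ of their innovations. Yet they are worth a constant fraction of independent samples. The last row includes the matrices used in [1]. For large $n$, a gradient count comparable to independent sampling on those chains must therefore rely on properties of the labels.

## VI. Proofs

### A. Technical lemmas

**Lemma 1.** *Let $g$ be a standard Gaussian vector.*

1. *If $F_1,\dots,F_J\ge0$ are $\kappa$-Lipschitz and $\mathbb EF_j(g)^2\le\nu$, then $\mathbb E\max_jF_j(g)^2\lesssim\nu+\kappa^2\ln(2J)$.*
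2. *$\mathbb E\max_{a\le q}|g_a|\gtrsim\sqrt{\ln q}$.*
3. *Let $H_s$ be $n_1\times n_2$ matrices and $v=\max\{\|\sum_s H_sH_s^\top\|,\|\sum_s H_s^\top H_s\|\}$. Then $\mathbb P(\|\sum_s g_sH_s\|\ge u)\le(n_1+n_2)e^{-u^2/(2v)}$.*

Part 1 is Gaussian concentration with a union bound, and part 2 is standard; see [21]. Part 3 is the bound for rectangular Gaussian series in [22].

Put

$$I_j=\{j\tau,\dots,(j+1)\tau-1\},\qquad \beta_j=\gamma_{j\tau},\qquad a_j=\bar x^{j\tau}.$$

Let $X_j(i)$ be the matrix with rows $\xi^k(i)^\top$, $k\in I_j$. Note that $G\ge\Lambda\ge\tau$ and $G\ge1/p$. Under (7), we have $\beta_j/2\le\gamma_k\le\beta_j$ for $j\tau\le k\le(j+1)\tau$.

**Lemma 2.** *If $C_0$ is a large enough absolute constant, then $\|X_j(i)\|_{L^6}\le\sqrt\Lambda$.*

**Lemma 3.** *Under the assumptions of (8), $\mathbf e^k:=(I-P)\mathbf x^k$ satisfies $\big\|\|\mathbf e^k\|_F\big\|_{L^6}\le4\gamma_kB\sqrt{m\Lambda}/p$.*

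**Lemma 4.** *Under the assumptions of (8), there are random variables $Z_j$ with $\|Z_j\|_{L^6}\le5\beta_jB\sqrt{\tau\Lambda}$ such that $\|\bar x^k-a_j\|\le Z_j$ for $j\tau\le k\le(j+1)\tau$ and, for every $i$,*

$$\Big(\sum_{k\in I_j}\langle\bar x^k-a_j,\xi^k(i)\rangle^2\Big)^{1/2}\le2\log_2(2\tau)\,\|X_j(i)\|\,Z_j . \tag{11}$$

For a labeling rule $\eta$, define $\theta(\eta)\in\mathbb R^n$ by $\theta(\eta)_l=\sqrt{\lambda_l}\,\mathbb E[\eta(z)z_l]$, where $z\sim N(0,I_n)$.

**Lemma 5.** *Let $\psi_c$ be finitely many labeling rules for which the sets $\{\psi_c\ne0\}$ are disjoint. Suppose each set has probability at most $1/2$ of being visited by some $\mathbf z_t(i)$ with $0\le t<S$ and $1\le i\le m$. Then every $(K,S)$-estimator $\hat\theta$ satisfies*

$$\sup_\eta\mathbb E\|\hat\theta-\theta(\eta)\|^2\ge\tfrac12\sum_c\|\theta(\psi_c)\|^2 .$$

### B. Proofs of Lemmas 2–5

*Lemma 2.* Write $X_0(i)=\sum_sw_s(i)H_s$, where $H_s$ has entry $\sqrt{\lambda_l}$ at the positions $(k,l)$ with $kT-l=s$. Each row and each column of $H_s$ has at most one nonzero entry. Hence $\sum_s H_sH_s^\top=dI$ and $\sum_s H_s^\top H_s=\tau\,\mathrm{diag}(\lambda_l)$. Integrate the tail bound in part 3 of Lemma 1, using $\tau+n\le2n$. Stationarity gives the claim for all $j$. ∎

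*Lemma 3.* We have $\mathbf e^0=0$ and

$$\mathbf e^{k+1}=(W-P-\gamma_k\mu I)\mathbf e^k-\gamma_k(I-P)\mathbf u^k.$$

The first matrix has norm at most $1-p/2$. Lemma 2 gives $\big\|\|\mathbf u^k\|_F\big\|_{L^6}\le B\sqrt{m\Lambda}$. If the claim holds at $k$, the norm at $k+1$ is at most $4(1-p/4)\gamma_kB\sqrt{m\Lambda}/p$. By (7), $(1-p/4)\gamma_k\le\gamma_{k+1}$. ∎

*Lemma 4.* Let $N_j=(\frac1m\sum_i\|X_j(i)\|^4)^{1/4}$. Jensen's inequality gives $\|N_j\|_{L^6}\le\sqrt\Lambda$. For $J\subseteq I_j$ and any numbers $c_k$, we have pathwise

$$\Big\|\sum_{k\in J}c_k\bar u^k\Big\|\le B\sqrt{|J|}\,N_j\max_k|c_k|. \tag{12}$$

Averaging (5) gives $\bar x^k=\pi_k(a_j-v_k)$ for $j\tau\le k\le(j+1)\tau$, where

$$\pi_k=\prod_{t=j\tau}^{k-1}(1-\gamma_t\mu)\ge1-\tau\beta_j\mu\ge\tfrac12,\qquad v_k=\sum_{t=j\tau}^{k-1}\frac{\gamma_t}{\pi_{t+1}}\bar u^t .$$

By (12), $\|\pi_kv_k\|\le\beta_jB\sqrt\tau N_j$. Also $\pi_{(j+1)\tau}\le e^{-\mu\tau\beta_j/2}\le1-\mu\tau\beta_j/4$. Induction from $a_0=0$ therefore yields $\mu\|a_j\|_{L^6}\le4B\sqrt{\Lambda/\tau}$. The first two claims follow with

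$$Z_j:=\beta_j\big(\tau\mu\|a_j\|+B\sqrt\tau N_j\big).$$

For (11), the term $(1-\pi_k)a_j$ contributes at most $\tau\beta_j\mu\|X_j(i)\|\|a_j\|$. It remains to bound the vector $(\langle v_k,\xi^k(i)\rangle)_{k\in I_j}$.

The binary expansion of $k-j\tau$ splits $[0,k-j\tau)$ into dyadic intervals $J$ of distinct lengths. Let $v_J$ be the corresponding piece of the sum defining $v_k$. By (12), $\|v_J\|\le2\beta_jB\sqrt{|J|}N_j$. The dyadic subintervals of $[0,\tau)$ of one given length are disjoint. Their contribution to the vector thus has squared norm at most

$$\sum_J\|X_j(i)v_J\|^2\le4\|X_j(i)\|^2\beta_j^2B^2\tau N_j^2.$$

There are at most $\log_2(2\tau)$ lengths, and the triangle inequality gives (11). ∎

*Lemma 5.* Take $\eta=\sum_c\epsilon_c\psi_c$ with independent uniform signs. Condition on the innovations, the observed labels, the estimator's randomness, and the signs of the visited sets. The other signs remain independent and uniform. The conditional risk is therefore at least the sum of $\|\theta(\psi_c)\|^2$ over the unvisited sets. Take expectations. ∎

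### C. Proof of Theorem 1

The statement about noise levels follows from the first statement by conditioning on the label noise. We prove the first statement in three steps.

**Step 1: passing to frequencies.** Set $\lambda_l=0$ for $l\ge n$ and $\phi_k=0$ for $k\ge\tau$. For $0\le t<T$, put $v_{k,t}=w_{kT-t}$. Coordinate $cT+t$ of $\xi^k$ is then $\sqrt{\lambda_{cT+t}}\,v_{k-c,t}$. Choose

$$b=\Big\lceil\frac{\tau}{T+\ln n}\Big\rceil,\qquad R=\Big\lceil\frac\tau b\Big\rceil .$$

Then

$$b\le\tau\le n,\qquad Rb\le2\tau,\qquad R\le2(T+\ln n),\qquad b\ln b\le2\tau . \tag{13}$$

The last inequality holds because either $b=1$ or $b\le2\tau/(T+\ln n)$.

Call $\{rb,\dots,rb+b-1\}$ *group* $r$, and define

$$\hat\phi_r(\omega)=\sum_{h=0}^{b-1}\phi_{rb+h}e^{\mathrm i\omega h},\qquad \hat v_{r,t}(\omega)=\sum_{h=0}^{b-1}v_{rb+h,t}e^{-\mathrm i\omega h},\qquad F_{r,s,t}=\hat\phi_r\,\hat v_{r-s,t}.$$

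For $s\ge0$, the variable $F_{r,s,t}$ depends only on innovations in groups up to $r$.

Let $q_{s,t}(h)$ be the coefficient of $e^{\mathrm i\omega h}$ in $\sum_{r=0}^{R-1}F_{r,s,t}$. It vanishes for $|h|\ge b$. If $c=sb+h$ with $0\le h<b$, the groups of $k$ and $k-c$ differ by $s$ or $s+1$. Hence

$$\sum_{k\ge0}\phi_kv_{k-c,t}=q_{s,t}(h)+q_{s+1,t}(h-b).$$

Each coefficient $q_{s,t}(\cdot)$ occurs for at most one $c$, and that $c$ is at least $(s-1)_+b$. Put $\alpha_{s,t}=\lambda_{(s-1)_+bT+t}\le1$.

Let $\omega$ be uniform on the grid $\{\pi j/b:0\le j<2b\}$, independently of everything else, and include it in $\mathbb E$. Parseval's identity gives

$$\mathbb E\Big\|\sum_k\phi_k\xi^k\Big\|^2\le2\,\mathbb E\sum_{s,t}\alpha_{s,t}\Big|\sum_{r=0}^{R-1}F_{r,s,t}\Big|^2\le2\Sigma, \tag{14}$$

where

$$\Sigma:=\max_{(u_s)}\ \mathbb E\sum_{s,t}\alpha_{s,t}\Big|\sum_{0\le r<u_s}F_{r,s,t}\Big|^2 .$$

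The maximum is over deterministic endpoints $u_s\in\{0,\dots,R\}$. It is finite and attained, since only finitely many $\alpha_{s,t}$ are nonzero. Fix maximizing endpoints.

For each $s$, let $\mathcal P_s$ split $[0,u_s)$ into consecutive intervals of length $s+1$, with the last possibly shorter. For $r<u_s$, let $F^-_{r,s,t}$ be the sum of $F_{r',s,t}$ over all intervals lying at least two places before the one containing $r$. For $r\ge u_s$, set $F^-_{r,s,t}=0$.

Expand the square, and bound the products of adjacent intervals using $2|xy|\le|x|^2+|y|^2$. This gives $\Sigma\le3\,(\mathrm I)+2\,(\mathrm{II})$, where

$$(\mathrm I)=\mathbb E\sum_{s,t}\alpha_{s,t}\sum_{J\in\mathcal P_s}\Big|\sum_{r\in J}F_{r,s,t}\Big|^2,\qquad (\mathrm{II})=\sum_{r=0}^{R-1}\mathbb E\Big|\hat\phi_r\sum_{s,t}\alpha_{s,t}\hat v_{r-s,t}\overline{F^-_{r,s,t}}\Big| .$$

**Step 2: distant pairs.** Fix $r$ and $\omega$. The variable $F^-_{r,s,t}$ depends only on groups strictly before $r-s$. If $(s,t)\ne(s',t')$ and $s\le s'$, then $\hat v_{r-s,t}$ is centered and independent of the triple $(F^-_{r,s,t},\hat v_{r-s',t'},F^-_{r,s',t'})$. The terms of the inner sum in (II) are therefore orthogonal.

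Since $\mathbb E|\hat v_{r-s,t}(\omega)|^2=b$ for each $\omega$, the second moment of that sum, averaged over $\omega$, is

$$b\sum_{s,t}\alpha_{s,t}^2\,\mathbb E|F^-_{r,s,t}|^2\le b\Sigma .$$

The inequality holds because, for fixed $r$, each $F^-_{r,s,t}$ is a partial sum whose endpoint depends only on $s$. Parseval's identity gives $\mathbb E|\hat\phi_r|^2\le b$. By the Cauchy–Schwarz inequality,

$$(\mathrm{II})\le Rb\sqrt\Sigma\le2\tau\sqrt\Sigma. \tag{15}$$

**Step 3: nearby pairs.** For $z\in\mathbb C^R$, define

$$\mathcal N_\omega(z,v)^2=\sum_{s,t}\alpha_{s,t}\sum_{J\in\mathcal P_s}\Big|\sum_{r\in J}z_r\hat v_{r-s,t}(\omega)\Big|^2 .$$

Then $\mathcal N_\omega$ is a seminorm in each of its two arguments. Fix $\omega$ and a unit vector $z$. Independence of the groups and monotonicity of $\lambda_l$ give

$$\mathbb E\mathcal N_\omega(z,v)^2\le b\sum_{s,t}\alpha_{s,t}\le2b\sum_{t<T}\lambda_t+d\le2\tau+3d .$$

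In the last inequality we used $b\le1+\tau/T$ and $\sum_{t<T}\lambda_t\le\min\{T,d\}$.

Next, $(s+1)\alpha_{s,t}\le2$ for $s\le1$. For $s\ge2$, the definition of $M$ gives $(s+1)\alpha_{s,t}\le3M/(bT)$. Since $|J|\le s+1$, the Cauchy–Schwarz inequality yields

$$\mathcal N_\omega(z,v)^2\le\Big(2+\frac{3M}{bT}\Big)\sum_{r,s,t}|z_r|^2|\hat v_{r-s,t}|^2\le\Big(2b+\frac{3M}T\Big)\|v\|^2 .$$

Here the sum is restricted to $\alpha_{s,t}\ne0$, and $v$ is the finite vector of innovations involved. This bounds the squared Lipschitz constant in $v$.

The unit sphere of $\mathbb C^R$ has a $1/2$-net with at most $5^{2R}$ points. The supremum of a seminorm on the sphere is at most twice its maximum on the net. Apply part 1 of Lemma 1 to this net and the $2b$ frequencies. By (13) and $M\le d$,

$$\mathbb E\max_\omega\sup_{\|z\|=1}\mathcal N_\omega(z,v)^2\lesssim\tau+d+\Big(b+\frac MT\Big)(R+\ln b)\lesssim V_T .$$

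Pathwise, the average of $\sum_r|\hat\phi_r(\omega)|^2$ over $\omega$ is $\sum_k\phi_k^2\le\tau$. Hence $(\mathrm I)\lesssim\tau V_T$.

Together with (15), this gives $\Sigma\le C\tau V_T+4\tau\sqrt\Sigma$. Therefore $\Sigma\lesssim\tau V_T+\tau^2\lesssim\tau V_T$, and (14) finishes the proof. ∎

### D. Proof of Theorem 2

Set $a_{-1}=0$, $Z_{-1}=0$ and $\Delta_j=a_{j+1}-a_j$. Fix $j\ge0$, and abbreviate

$$\beta=\beta_j,\qquad \varepsilon=\beta LBG,\qquad g=\nabla f(a_{j-1}).$$

The vector $a_{j-1}$ is independent of all samples in $I_j$.

**Step 1: comparison with a frozen iterate.** Let $\tilde u^k$ be $\bar u^k$ with every $\mathbf x^k(i)$ replaced by $a_{j-1}$. With sums over $k\in I_j$,

$$\Delta_j=-\Big(\sum\gamma_k\Big)g-U-R_1-R_2,$$

where

$$U=\sum\gamma_k(\tilde u^k+\mu a_{j-1}-g),\quad R_1=\sum\gamma_k(\bar u^k-\tilde u^k),\quad R_2=\mu\sum\gamma_k(\bar x^k-a_{j-1}).$$

Given $a_{j-1}$, the vector $U$ is an average of $m$ independent centered vectors. By (6) and stationarity,

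$$\mathbb E\langle g,U\rangle=0,\qquad\mathbb E\|U\|^2\le\beta^2\tau\sigma^2/m .$$

Let $\delta(i)=(\langle\mathbf x^k(i)-a_{j-1},\xi^k(i)\rangle)_{k\in I_j}$. Write $\mathbf x^k(i)-a_{j-1}=\mathbf e^k(i)+(\bar x^k-a_j)+\Delta_{j-1}$. Lemma 4 gives $\|\delta(i)\|\le\|X_j(i)\|h(i)$, with

$$h(i)=\Big(\sum_{k\in I_j}\|\mathbf e^k(i)\|^2\Big)^{1/2}+2\log_2(2\tau)Z_j+Z_{j-1}.$$

By Lemmas 3 and 4, $H=(\frac1m\sum_ih(i)^2)^{1/2}$ satisfies $\|H\|_{L^6}\le20Q\beta B\sqrt{\tau\Lambda}$.

Since $\ell'$ is $L$-Lipschitz, $R_1=\frac1m\sum_iX_j(i)^\top\rho(i)$ for vectors with $\|\rho(i)\|\le\beta L\|\delta(i)\|$. The Cauchy–Schwarz inequality over $i$ gives

$$\|R_1\|\le\beta LN_j^2H,\qquad|\langle g,R_1\rangle|\le\beta LH\Big(\frac1m\sum_i\|X_j(i)g\|^2\|X_j(i)\|^2\Big)^{1/2}.$$

Given $g$, each $\langle g,\xi^k(i)\rangle$ is a centered Gaussian with variance at most $\|g\|^2$. Thus $\mathbb E(\|X_j(i)g\|^4\mid g)\le3\tau^2\|g\|^4$. By Lemma 2,

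$$\mathbb E\|X_j(i)g\|^2\|X_j(i)\|^2\le\sqrt3\,\tau\Lambda\,\mathbb E\|g\|^2.$$

Also $\|R_2\|\le L\tau\beta H$. Hölder's inequality and $\tau\le\Lambda$ now give

$$\|R_1+R_2\|_{L^2}\lesssim\beta\sqrt{\tau\Lambda}\,\varepsilon,\qquad\mathbb E|\langle g,R_1+R_2\rangle|\lesssim\tau\beta\varepsilon\|g\|_{L^2}.$$

Using $\tau\beta/2\le\sum\gamma_k\le\tau\beta$ and Young's inequality, we obtain

$$\mathbb E\langle g,\Delta_j\rangle\le-\tfrac38\tau\beta\,\mathbb E\|g\|^2+C\tau\beta\varepsilon^2, \tag{16}$$

$$\mathbb E\|\Delta_j\|^2\le3\tau^2\beta^2\mathbb E\|g\|^2+3\beta^2\tau\sigma^2/m+C\beta^2\tau\Lambda\varepsilon^2 . \tag{17}$$

**Step 2: descent.** Since $\nabla f$ is $2L$-Lipschitz,

$$f(a_{j+1})\le f(a_j)+\langle g,\Delta_j\rangle+L\|\Delta_{j-1}\|^2+2L\|\Delta_j\|^2 .$$

Put $\Phi_j=\mathbb E[f(a_j)-f^*+3L\|\Delta_{j-1}\|^2]$. Condition (7) gives $15L\tau\beta\le1/8$ and $L\beta\Lambda\le1$. Hence (16) and (17) imply

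$$\Phi_{j+1}\le\Phi_j-2L\,\mathbb E\|\Delta_{j-1}\|^2-\tfrac14\tau\beta\,\mathbb E\|g\|^2+C\tau\beta\big(\beta L\sigma^2/m+\varepsilon^2\big).$$

Finally, $\|g\|^2\ge\frac12\|\nabla f(a_j)\|^2-4L^2\|\Delta_{j-1}\|^2$, so

$$\Phi_{j+1}\le\Phi_j-L\,\mathbb E\|\Delta_{j-1}\|^2-\tfrac18\tau\beta_j\mathbb E\|\nabla f(a_j)\|^2+C\tau\Big(\frac{\beta_j^2L\sigma^2}m+\beta_j^3L^2B^2G^2\Big). \tag{18}$$

For $k\in I_j$, Lemma 4 gives $\mathbb E\|\nabla f(\bar x^k)\|^2\le2\,\mathbb E\|\nabla f(a_j)\|^2+C\beta_j^2L^2B^2G^2$. Summing (18) and using $\gamma_k\le\beta_j\le2\gamma_k$ proves (8).

**Step 3: the strongly convex case.** The stepsizes in (9) satisfy (7). Put $t_j=j+k_0/\tau\ge1440$, so that $\mu\tau\beta_j/4=3/t_j$. Since $\|\nabla f\|^2\ge2\mu(f-f^*)$, inequality (18) gives

$$\Phi_{j+1}\le\Big(1-\frac3{t_j}\Big)\Phi_j+\frac{A_1}{t_j^2}+\frac{A_2}{t_j^3},\qquad A_1=\frac{CL\sigma^2}{\mu^2m\tau},\quad A_2=\frac{CL^2B^2G^2}{\mu^3\tau^2}.$$

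We have $\|\nabla f(0)\|\le B$, so $\Phi_0\le B^2/(2\mu)\le A_2/t_0^2$ once $C$ is large enough. The inequalities $(t-2)/t^2\le1/(t+1)$ and $(t-2)/t^3\le1/(t+1)^2$ then give $\Phi_j\le A_1/t_j+A_2/t_j^2$ by induction. Taking $j=K/\tau$ proves (9). ∎

### E. Proof of Theorem 3

The first inequality in (10) holds because $\nabla f$ is $\frac12$-Lipschitz. Next,

$$\nabla f(x)=\nabla\Psi(x)-\tfrac12\theta(\eta),\qquad\Psi(x)=\mathbb E\ln(1+e^{\langle x,\xi\rangle})+\tfrac\mu2\|x\|^2,$$

and $\Psi$ does not depend on $\eta$. The estimator $\hat\theta=2\nabla\Psi(\hat x)$ satisfies $\|\hat\theta-\theta(\eta)\|=2\|\nabla f(\hat x)\|$. It therefore suffices to bound $\mathcal R:=\sup_\eta\mathbb E\|\hat\theta-\theta(\eta)\|^2$ from below by each of the three terms.

**Step 1: the term $d/(mK)$.** Let $\delta^2=1/(4mK)$. For $u\in\{\pm\delta\}^n$, take $\eta_u(z)=\sin\langle u,z\rangle$. Then $\theta(\eta_u)_l=\sqrt{\lambda_l}\,u_le^{-n\delta^2/2}$, and $n\delta^2\le1/4$.

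We have $(1+\sin s)/2=\sin^2(\pi/4+s/2)$. The Bernoulli laws corresponding to $s$ and $s'$ therefore have Hellinger affinity at least $|\cos((s-s')/2)|$. If $u$ and $u'$ differ only in coordinate $l$, one label has conditional affinity at least $1-\delta^2z_l^2/2$.

Multiply over the labels and average over the innovations. The two laws of the data have affinity at least $1-mK\delta^2/2=7/8$, so their total variation distance is at most $1/2$. Under a uniform $u$, the sign of $\hat\theta_l$ is thus wrong with probability at least $1/4$. Summing over $l$ gives $\mathcal R\gtrsim\delta^2d\asymp d/(mK)$.

**Step 2: the term $n/(mS)$.** For integers $2\le b\le n$ and $J\ge1$, let $\mathcal M$ be the centered interval of Gaussian mass $\rho=1/(2b)$. Split it into sets $\mathcal M_1,\dots,\mathcal M_J$ of equal mass. An innovation in $\mathcal M$ is a *marker*.

Let $j(z)$ be the least $l$ with $z_l\in\mathcal M$, or $\infty$ if there is none. Define the disjoint sets

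$$E_c=\{z:\ j(z)<b,\ z_{j(z)}\in\mathcal M_c\}.$$

For $l<b$,

$$\mathbb P\big(j(z)=l,\ z\in E_c\big)=(1-\rho)^l\rho/J,\qquad(1-\rho)^b\ge\tfrac12 . \tag{19}$$

A visit to $E_c$ requires one of at most $m(S+b)\le2mS$ innovations to lie in $\mathcal M_c$. Its probability is at most $mS/(bJ)$.

Take $b=n$, $J=\lceil2mS/n\rceil$ and $\psi_c(z)=\operatorname{sgn}(z_0)\mathbf 1_{E_c}(z)$. Given $j(z)=l\ge1$ and $z\in E_c$, the mean of $|z_0|$ is at least $\sqrt{2/\pi}$. By (19), $\theta(\psi_c)_0\gtrsim1/J$. Lemma 5 gives $\mathcal R\gtrsim1/J\gtrsim n/(mS)$.

**Step 3: the term $M\ln n/(mS)$.** By Step 2, we may assume that $M\ge n/\ln n$ and that $n$ exceeds a large absolute constant. Choose $l_*\le n$ with $M=l_*\lambda_{l_*-1}$, so that $l_*\ge M$. Put

$$b=\lfloor l_*/2\rfloor,\qquad q=\lfloor\sqrt n\rfloor,\qquad J=\lceil2mS/(bq)\rceil .$$

Then $b\lambda_{2b-1}\ge M/3$ and $q<b/2$. Since $bq\le mS$, we also have $Jq\le3mS/b$. Use the sets $E_c$ with these values of $b$ and $J$.

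The labels will oscillate at the strongest of $q$ frequencies in the $b$ innovations that precede the marker. For $1\le a\le q$, let $\omega_a=2\pi a/b$. When $j=j(z)<b$, set

$$s_r=z_{j+r}\quad(1\le r\le b),\qquad g_a=\sqrt{2/b}\,\sum_{r=1}^b\cos(\omega_ar)s_r .$$

Given $j$ and $z\in E_c$, the segment $s$ is standard Gaussian and independent of the other coordinates. By orthogonality of the cosines, the $g_a$ are independent standard Gaussians. Let $a^*$ be the least maximizer of $|g_a|$, and define

$$\psi_{a,c}(z)=\mathbf 1\{z\in E_c,\ a^*=a\}\,\operatorname{sgn}(g_a)\,(1-\rho)^{b-j}\cos(\omega_aj).$$

These rules are nonzero on disjoint sets. A visit to $\{\psi_{a,c}\ne0\}$ requires a marker in $\mathcal M_c$ whose preceding segment has $a^*=a$. Its probability is at most $2mS\rho/(Jq)\le1/2$.

Consider the linear form $h_a(z)=b^{-1/2}\sum_{l<2b}\cos(\omega_al)z_l$, which has norm one. Negating the segment reverses the sign of $\psi_{a,c}$. Coordinates outside the segment therefore contribute nothing to $\mathbb E[\psi_{a,c}h_a]$. By (19),

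$$\mathbb E[\psi_{a,c}h_a]=\frac{(1-\rho)^b\rho}{J\sqrt b}\sum_{r=1}^b\mathbb E\big[\mathbf 1\{a^*=a\}\operatorname{sgn}(g_a)s_r\big]\sum_{j=0}^{b-1}\cos(\omega_aj)\cos(\omega_a(j+r)),$$

where the expectation on the right is over $s\sim N(0,I_b)$. As $0<2a<b$, the last sum equals $\frac b2\cos(\omega_ar)$. Symmetry in $a$ and part 2 of Lemma 1 give

$$\mathbb E[\psi_{a,c}h_a]=\frac{(1-\rho)^b}{4\sqrt2}\cdot\frac{\mathbb E\max_{a'}|g_{a'}|}{Jq}\gtrsim\frac{\sqrt{\ln n}}{Jq}.$$

Moreover, $\|\theta(\psi_{a,c})\|^2\ge\lambda_{2b-1}(\mathbb E[\psi_{a,c}h_a])^2$. There are $Jq$ rules, so Lemma 5 yields

$$\mathcal R\gtrsim\frac{\lambda_{2b-1}\ln n}{Jq}\gtrsim\frac{M\ln n}{mS}.$$

This completes the proof. ∎

### F. Proofs of Propositions 1 and 2

*Proposition 1.* Condition on the label noise, and let $\phi_k$ be the value of $\ell'$ in (6). For $k\ne k'$, the product $\phi_k\phi_{k'}$ is a function of $\Pi w$. Here $w$ is the finite vector of innovations involved, and $\Pi$ is an orthogonal projection of rank at most $2r+2$.

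We can write $\langle\xi^k,\xi^{k'}\rangle=w^\top\Gamma w$, with $\Gamma$ symmetric, $\|\Gamma\|\le1$ and $\operatorname{tr}\Gamma=0$. Hence

$$\mathbb E[w^\top\Gamma w\mid\Pi w]=w^\top\Pi\Gamma\Pi w-\operatorname{tr}(\Pi\Gamma\Pi).$$

The right side has second moment $2\|\Pi\Gamma\Pi\|_F^2\le4(r+1)$. In the expansion of (6), each off-diagonal term is thus at most $2B^2\sqrt{r+1}$. Each diagonal term is at most $B^2d$. Summing gives the claim. ∎

*Proposition 2.* From $\lambda_l\le\min\{1,M/(l+1)\}$, we get $d\le M(1+\ln x)$ with $x=n/M\ge1$. Thus

$$T^*\ge\frac{x+\ln n}{1+\ln x}.$$

For $x\le\ln n$, the claimed bound is immediate. For $x>\ln n$, it follows because $x/(1+\ln x)$ is increasing on $[1,\infty)$. The stated spectrum has $M=n/\ln n$ and $d\asymp M(1+\ln\ln n)$, so $T^*=2n/d\asymp\ln n/(1+\ln\ln n)$. ∎

## VII. Conclusions

For the autoregressive chains on which DMGD was tested, we determined the minimax cost of regularized logistic regression in both labels and transitions. The critical stride is $(n+M\ln n)/d$, which can be exponentially smaller than the mixing time. At this stride DMGD is optimal in both resources.

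The optimality statement concerns fixed regularization, worst-case labels, and iteration counts beyond the transient in Corollary 1. The minimax rate during that transient, and the optimality of the nonconvex rate, remain open. Two further questions are how the logarithm emerges as the number $r$ in Proposition 1 grows, and what replaces $M$ when $A$ is not subdiagonal.

## References

[1] T. Sun and D. Li, "Decentralized Markov chain gradient descent," arXiv:1909.10238.

[2] T. Sun, Y. Sun, and W. Yin, "On Markov chain gradient descent," NeurIPS, 2018.

[3] J. Duchi, A. Agarwal, M. Johansson, and M. Jordan, "Ergodic mirror descent," *SIAM J. Optim.*, vol. 22, 2012.

[4] R. Dorfman and K. Y. Levy, "Adapting to mixing time in stochastic optimization with Markovian data," ICML, 2022.

[5] M. Even, "Stochastic gradient descent under Markovian sampling schemes," ICML, 2023.

[6] A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov, and E. Moulines, "First order methods with Markovian noise: from acceleration to variational inequalities," NeurIPS, 2023.

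[7] G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli, and X. Wu, "Least squares regression with Markovian data: fundamental limits and algorithms," arXiv:2006.08916.

[8] H.-T. Wai, "On the convergence of consensus algorithms with Markovian noise and gradient bias," arXiv:2008.07841.

[9] T.-K. Huynh, M. Egan, G. Neglia, and J.-M. Gorce, "Streaming federated learning with Markovian data," NeurIPS, 2025.

[10] J. Wang, Z. Wen, P. Luo, D. Li, and T. Sun, "Stability and generalization for decentralized Markov SGD," arXiv:2605.01701.

[11] I. Ziemann and S. Tu, "Learning with little mixing," NeurIPS, 2022.

[12] I. Ziemann, S. Tu, G. Pappas, and N. Matni, "The noise level in linear regression with dependent data," arXiv:2305.11165.

[13] I. Ziemann, S. Tu, G. Pappas, and N. Matni, "Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss," arXiv:2402.05928.

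[14] S. Florian and A. Feuer, "Performance analysis of the LMS algorithm with a tapped delay line (two-dimensional case)," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 34, 1986.

[15] H. J. Butterweck, "Traveling-wave model of long LMS filters," in *Least-Mean-Square Adaptive Filters*, Wiley, 2003.

[16] M. Rupp, "Asymptotic equivalent analysis of the LMS algorithm under linearly filtered processes," *EURASIP J. Adv. Signal Process.*, art. 18, 2016.

[17] M. Meckes, "On the spectral norm of a random Toeplitz matrix," *Electron. Commun. Probab.*, vol. 12, 2007.

[18] R. Salem and A. Zygmund, "Some properties of trigonometric series whose terms have random signs," *Acta Math.*, vol. 91, 1954.

[19] A. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[20] M. Keane and M. Smorodinsky, "A class of finitary codes," *Israel J. Math.*, vol. 26, 1977.

[21] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

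[22] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
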